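# A Sharp Stability Threshold for Distributed Kalman Filtering with Randomly Oriented Sensors and Subquadratic Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sub-iterations a distributed filter needs when its messages are too short to carry a covariance matrix. The state has large dimension $n$. At every sample, node $i$ measures a fresh, private, uniformly oriented subspace of dimension $\alpha_i n$. The nodes broadcast for $L$ rounds, remember all broadcasts, and keep no private data between samples. We find an explicit number $G_L$, depending only on $L$ and the $\alpha_i$, with the following property. Let the transition matrix be $\rho$ times an orthogonal matrix. If $\rho^2<G_L$ and the noise levels are bounded, an ADMM-type filter that broadcasts only state estimates, in $O(n)$ bits each, is mean-square stable. If $\rho^2>G_L$, every filter with $o(n^2)$-bit messages diverges exponentially, however nonlinear it is. Both statements concern an infinite horizon at a fixed, sufficiently large $n$. For a general transition matrix, they hold with its largest and smallest singular values, respectively, in place of $\rho$.

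## I. Introduction

A Kalman filter maintains an estimate with $n$ entries and a covariance matrix with order $n^2$ entries. In distributed Kalman filtering (DKF), both are usually assembled by consensus [1]–[3]. If the sensor models change at every sample, the covariance dominates the traffic.

Iqbal, Kumar and Särkkä [4] reduce the traffic of the state update with an alternating direction method of multipliers (ADMM) that transmits no dual variables. They treat the information rate matrix as static and exchange it separately. In their simulation, however, each sensor picks a random direction at every sample. This raises a question. When the sensor models are fresh and private, what can be achieved by exchanging estimates alone, and would dual variables or any other short messages achieve more?

Known stability conditions for DKF, such as [5], [6], concern classes of linear filters with fixed sensors. The data-rate theorem [7] covers all coders, but for bounded dynamics it demands only $O(n)$ bits per sample. For static problems, Arjevani and Shamir [8] prove a one-round lower bound for subquadratic messages and a multi-round bound under a span assumption. Dobriban and Sheng [9] compute the loss of one-shot linear fusion. For a single node, Sharan, Sidford and Valiant [10] show that regression with subquadratic memory needs $\Omega(n\log\log(1/\varepsilon))$ samples for sufficiently small error $\varepsilon$.

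A stability threshold does not follow from a finite-horizon bound. Over time the nodes broadcast far more than $n^2$ bits, and their common posterior can become very far from Gaussian.

Within the model of Section II, our contributions are the following.

- We give a filter that exchanges only estimates and is stable for large $n$ when $\|F\|^2<G_L$ (Theorem 1).
- We prove that, for large $n$, no filter with $o(n^2)$-bit messages is stable when $\sigma_{\min}(F)^2>G_L$ (Theorem 2). This is the main result.
- For one node, we deduce that the Kaczmarz sample count $2n\log(1/\varepsilon)$ cannot be improved with subquadratic memory, even in its leading constant (Corollary 2).

The iteration we use is a limiting case of expectation propagation, a form of ADMM with two dual updates [11], [12]. Its quantizer follows the adaptive scaling of [7]. The use of many posterior samples against short descriptions is related to the moment methods of [10], [13]. We also recall 2026 preprints, which we have not been able to verify, that use posterior samples to obtain the order $n\log(1/\varepsilon)$ for one node. In Corollary 2 we therefore claim only the constant.

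## II. Problem Formulation

Consider $N\ge1$ nodes and the system
$$x_t=Fx_{t-1}+w_{t-1},\qquad y_{i,t}=H_{i,t}x_t+v_{i,t},\qquad t\ge1 .$$
The initial state and the zero-mean noises are independent Gaussian vectors, with covariances $P_0\succ0$, $Q\succeq0$ and $R_i\succeq0$.

**Assumption 1.** The matrices $H_{i,t}\in\mathbb R^{m_i\times n}$ have rank $m_i$ and uniformly distributed kernels. They are independent of each other, of $x_0$ and of the noises. Moreover, $\alpha_i=m_i/n\in[\alpha_0,1-\alpha_0]$ for a fixed $\alpha_0>0$.

The next assumption is needed only for sufficiency.

**Assumption 2.** The norms $\|P_0\|$, $\|Q\|$ and $\|H_{i,t}^\dagger R_i^{1/2}\|$ are at most $\kappa$.

An **$(L,b)$-filter** uses $L$ sub-iterations per sample. In each of them, all nodes simultaneously broadcast $b$ bits to all nodes. The message of node $i$ is any measurable function of $(H_{i,t},y_{i,t})$, of all earlier broadcasts, and of independent random seeds. The common estimate $\hat x_t$ is a function of the seeds and of the broadcasts up to the end of sample $t$. Computation and common memory are unlimited.

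Put $\beta_i=\alpha_i/(1-\alpha_i)$ and $g_{i,0}=0$, and define
$$\omega_{i,l}=1+\sum_{j\ne i}g_{j,l-1},\qquad g_{i,l}=\beta_i\omega_{i,l},\qquad G=G_L=1+\sum_i g_{i,L}.\tag{1}$$

Our objective is to decide when an $(L,b)$-filter can be *stable*, meaning that $\sup_t\mathbb E\|x_t-\hat x_t\|^2<\infty$. Logarithms are natural. Unless stated otherwise, $C$ denotes constants that depend only on $N$, $L$ and $\alpha_0$.

## III. Distributed Kalman Filtering Using ADMM

**Algorithm 1** (sample $t$, starting from $\hat x_0=\mathbb Ex_0$).

1. Set $\hat x^-=F\hat x_{t-1}$ and $z_{i,0}=0$.
2. For $l=1,\dots,L$, node $i$ computes
$$c_{i,l}=\frac{\hat x^-+\sum_{j\ne i}z_{j,l-1}}{\omega_{i,l}},\qquad \xi_{i,l}=c_{i,l}+H_{i,t}^\dagger(y_{i,t}-H_{i,t}c_{i,l}),$$
and broadcasts the estimate $\xi_{i,l}$. Every node then forms
$$z_{i,l}=g_{i,l}\xi_{i,l}+\omega_{i,l}(\xi_{i,l}-c_{i,l}).$$
3. Set $\hat x_t=(\hat x^-+\sum_iz_{i,L})/G$.

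The dual variables $\omega_{i,l}(\xi_{i,l}-c_{i,l})$ are reconstructed from the estimates. No covariance is computed or sent.

**Lemma 1.** Let $e=\hat x^--x_t$. Without measurement noise, $\hat x_t-x_t=Me$, where $M$ depends only on the current sensors and $\mathbb EM^\top M=(1/G+o(1))I$ as $n\to\infty$.

*Proof.* Let $\Pi_i$ project onto the row space of $H_{i,t}$, and let $T_i=\beta_iI-(1+\beta_i)\Pi_i$. Substitution gives
$$z_{i,l}-g_{i,l}x_t=T_i\Big(e+\sum_{j\ne i}(z_{j,l-1}-g_{j,l-1}x_t)\Big).$$
Hence $GM$ is the sum of all words $T_{i_1}\cdots T_{i_q}$, $0\le q\le L$, in which adjacent indices differ.

We have $\operatorname{tr}T_i=0$ and $T_i^2=\beta_iI+(\beta_i-1)T_i$. By asymptotic freeness of independent Haar orthogonal conjugates [14], the expected normalized trace of every nonempty word of this kind tends to zero. The words are therefore asymptotically orthogonal for $n^{-1}\mathbb E\operatorname{tr}(X^\top Y)$, with squared norms $\beta_{i_1}\cdots\beta_{i_q}$. By (1), these products sum to $G$. Rotation invariance makes $\mathbb EM^\top M$ a multiple of $I$. Passing to subsequences shows that the convergence is uniform in the $\alpha_i$. ∎

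*Remark.* The inner loop of [4] cannot be used as an exact solver here. The node average of its iterates equals the average of the local MAP estimates, which need not be the global MAP estimate asserted in [4, Theorem 3]. For example, take a scalar $\mathcal N(0,1)$ prior, $N=2$, $H_1=R_1=1$ and $H_2=0$. The two values are then $y_1/3$ and $y_1/2$. No result of [4] is used below.

## IV. Stability Analysis

### A. Sufficiency

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\|F\|^2\le(1-\theta)G_L$ with $\theta>0$. There are $n_0$ and $C$, depending only on $N,L,\alpha_0,\kappa,\theta$, such that for $n\ge n_0$ a quantized version of Algorithm 1 is an $(L,Cn)$-filter with $\sup_t\mathbb E\|x_t-\hat x_t\|^2\le Cn$.

*Proof.* Fix a small $\delta>0$. Constants in this proof may depend on $\kappa$ and $\theta$, but not on $\delta$ until it is chosen. The nodes share a scale $\sigma\ge\sqrt n$, initially $\sqrt n$.

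To send $\xi$, a node projects $v=\xi-\hat x^-$ onto the ball of radius $\sigma/\delta$ and rounds the result to a point $\hat v$ of a $\delta\sigma$-net. This takes $\lceil n\log_2(3/\delta^2)\rceil$ bits, and
$$\|\hat v-v\|\le\delta\sigma+\delta\|v\|^2/\sigma,\qquad\|\hat v\|\le\|v\|+\delta\sigma .$$
All nodes use the decoded values. The next scale is $\sigma'=\sqrt n+2\delta\sigma+\|\hat v_1\|$, where $\hat v_1$ is the first message of node 1.

Condition on the prediction error $e$ and on $\sigma$. The norms of all noise terms are bounded by a variable $\nu$ that is independent of the sensors and has $\mathbb E\nu^4\le Cn^2$. Induction over the sub-iterations shows that the next prediction error satisfies
$$\|e'\|\le C(\|e\|+\nu+\delta\sigma),\qquad\|e'-FMe\|\le C\Big(\nu+\delta\sigma+\delta\frac{\|e\|^2+\nu^2}{\sigma}\Big).$$
The first bound also holds for $\hat x_t-x_t$. Put $U=\sigma^2+\|e\|^4/\sigma^2$. For large $n$, Lemma 1 gives
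$$\mathbb E\|e'\|^2\le(1-\theta/2)\|e\|^2+C(n+\delta^2U).$$

Next, $\sigma'$ is at least each of $\sqrt n$, $\delta\sigma$ and $\min\{\sqrt n+\|v_1\|,\sigma/\delta\}$. Also $(\sqrt n+\|v_1\|)(1+\nu/\sqrt n)\ge\|\Pi_1e\|$. Therefore
$$\frac{\|e'\|^4}{\sigma'^2}\le C\Big(\frac{\nu^4}{n}+\delta^2U+\frac{\|e\|^4(1+\nu/\sqrt n)^2}{\|\Pi_1e\|^2}\Big).$$
Since $\mathbb E\|\Pi_1e\|^{-2}=\frac{n-2}{m_1-2}\|e\|^{-2}$, we obtain $\mathbb EU'\le C(n+\|e\|^2+\delta^2U)$.

For small $\delta$, the expectation of $\|e\|^2+\delta U$ thus contracts at each sample, up to an additive $Cn$. ∎

### B. Necessity

**Theorem 2.** Let Assumption 1 hold and let $\rho=\sigma_{\min}(F)>0$. There are $\eta_0,C>0$, depending only on $N,L,\alpha_0$, with the following property. If $0<\eta\le\eta_0$ and $NL(b+n)\le\eta^{18}n^2$, then every $(L,b)$-filter satisfies, for all $t$,
$$\mathbb E\log\min\Big\{\frac{\|x_t-\hat x_t\|^2}{n},\Big(\frac{\rho^2}{G_L}\Big)^t\Big\}\ \ge\ t\Big(\log\frac{\rho^2}{G_L}-C\eta\Big)-c.\tag{2}$$
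The constant $c$ depends only on $\eta$ and $\|P_0^{-1}\|$.

The proof follows the entropy that the posterior gains under Gaussian smoothing. We show that shrinking the smoothing variance by the factor $G$ compensates for almost everything one sample can add.

Throughout the proof, $\eta$ is small and
$$k=\eta^5n,\qquad J=\lfloor\eta^7n\rfloor,\qquad r=\lfloor\eta^{12}n\rfloor,\qquad B=NLb\log2 .$$
The hypothesis gives $B\le\eta^{18}n^2$ and $n\ge\eta^{-18}$.

We write $h$ for differential entropy, and $D(X|Y\,\|\,\nu)$ for the mean relative entropy of the conditional law of $X$ with respect to $\nu$. Let $\mathsf N_s$ be the density of $\mathcal N(0,sI)$, let $\gamma=\mathcal N(0,I)$, and let $\zeta\sim\gamma$ be independent of everything else.

Let $\mu$ be the uniform law on subspaces of dimension $d=n-m$, where $m$ is the rank of the sensor under discussion. For such a subspace $A$, let $\gamma_A$ be the law of a vector with uniform direction in $A$ and an independent length distributed as under $\gamma$. Define
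$$\vartheta(z,E)=\log\frac{\|z\|}{\operatorname{dist}(z,E)},\qquad\Theta(z_1,\dots,z_q)=\sum_a\vartheta\big(z_a,\operatorname{span}z_{<a}\big).$$
With $\hat z=z/\|z\|$, the Gram determinant of $\hat z_1,\dots,\hat z_q$ equals $e^{-2\Theta}$.

We repeatedly use the variational inequality
$$\mathbb E_Pf\le D(P\|P')+\log\mathbb E_{P'}e^f.\tag{3}$$
If $z$ is isotropic in a $d'$-dimensional space containing $E$, if $\dim E\le q$, and if $0\le\lambda<d'-2q$, then
$$\log\mathbb Ee^{\lambda\vartheta(z,E)}\le q\log\frac{d'}{d'-2q-\lambda}.\tag{4}$$
To see this, enlarge $E$ to dimension $2q$. Then $e^{-2\vartheta}$ has law $\mathrm{Beta}(d'/2-q,q)$, and the moment is a product of $q$ factors, each at most $d'/(d'-2q-\lambda)$.

In particular, if $Y$ determines $A$ and a subspace $E\subset A$ with $\dim E\le q\le J$, then (3) and (4) with $\lambda=d/2$ give
$$\mathbb E\vartheta(Z,E)\le\frac Cn\big[D(Z|Y\|\gamma_A)+q\big].\tag{5}$$

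The next lemma is an entropic form of the Blaschke–Petkantschin formula [15].

**Lemma 2.** For a random $d$-dimensional subspace $A$ and random $Z_1,\dots,Z_q\in A$, $q\le d$,
$$D(Z_{1:q}\|\gamma^{q})\le D(A\|\mu)+D(Z_{1:q}|A\|\gamma_A^{q})+m\,\mathbb E\Theta(Z_{1:q}).$$

*Proof.* Under $\mu\otimes\gamma_A^q$, given $Z_{<a}$, the variable $e^{-2\vartheta(Z_a,\operatorname{span}Z_{<a})}$ has law $\mathrm{Beta}(\frac{d-a+1}2,\frac{a-1}2)$. Under $\gamma^q$, the same holds with $n$ in place of $d$. The length, and the directions within and orthogonal to the span, have the same laws in both cases.

The first law of $Z_{1:q}$ thus has density $c_qe^{m\Theta}$ with respect to $\gamma^q$. Since $\Theta\ge0$, we have $c_q\le1$. Now apply data processing. ∎

**Lemma 3.** Let $f\ge0$ be bounded and let $0<s'\le(1-\eta)s$. For any $x$ and any random vectors $Z,Z'$,
$$\mathbb E\log(f*\mathsf N_{s-s'})(x+\sqrt{s'}Z')\ge\mathbb E\log f(x+\sqrt sZ)-\tfrac2\eta\big[D(Z\|\gamma)+D(Z'\|\gamma)\big].$$

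*Proof.* Let $T_\varrho$ be the Gaussian noise operator with correlation $\varrho$. Borell's inequality [16] states that $\|T_\varrho\psi\|_q\ge\|\psi\|_p$ for $\psi\ge0$, $q\le p<1$ and $\varrho^2\le(1-p)/(1-q)$. Take $\psi=f(x+\sqrt s\,\cdot)$, $\varrho^2=s'/s$ and $p=-q=\eta/2$. Then apply (3) to both norms. ∎

### C. One sample with an arbitrary prior

Let $p$ be a bounded density with finite second moment. Put
$$p_s=p*\mathsf N_s,\qquad\varphi_x(s)=\mathbb E_\zeta\log p_s(x+\sqrt s\zeta).$$
Call $x$ **regular** if
$$\varphi_x(e^{-\ell})\le\varphi_x(1)+k\ell\quad\text{for all integers }\ell\ge0 .$$

Let $x\sim p$, and let $A_1,\dots,A_N$ be independent uniform subspaces of dimensions $n-m_i$. Node $i$ knows the affine subspace $x+A_i$. Fix a deterministic $L$-round protocol whose transcript $\mathcal T$ takes at most $e^B$ values.

For a given transcript, let $\pi_{i,l}(z)$ be the probability, over a uniform $A$, that node $i$ holding $z+A$ would send its first $l$ recorded messages in response to the recorded history. Set $\pi_{i,0}=1$.

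If the nodes hold independent uniform affine subspaces through arbitrary points $z_i$, the transcript has probability $\prod_i\pi_{i,L}(z_i)$. These products therefore still sum to one over transcripts when any of the factors are convolved with Gaussians. The same is true for partial transcripts.

Fix a node $i$ and write $A=A_i$. Let $\mathbb P_i$ be the law of $(x,A_{1:N},Z)$ obtained by also drawing $Z\sim\gamma_A$. A **$u$-law** for node $i$ is a law of these variables such that:

- its relative entropy with respect to $\mathbb P_i$ is at most $u$;
- $x$ is almost surely regular, and its density is bounded by a multiple of $p$.

Under a $u$-law, define
$$\Delta=\mathbb E[\varphi_x(1/G)-\varphi_x(1)],\qquad V(s)=\big(\mathbb E[\varphi_x(1)-\varphi_x(s)]\big)^+,\qquad D_0=\mathbb E[\log p(x)-\varphi_x(1)].$$
The number $D_0$ is finite but may be arbitrarily large. It will cancel in the estimates that matter.

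**Lemma 4.** Under a $u$-law,
$$-u\le\Delta\le Ck+u,\qquad V(s)\le\frac{sG}{G-1}(\Delta+u)+u,\tag{6}$$
$$D(Z|x,\mathcal T\|\gamma)\le C(\eta^2k+u).\tag{7}$$

*Proof.* The function $\mathsf h(s)=h(x+\sqrt s\zeta)$ is nondecreasing and concave [17]. By data processing,
$$\mathsf h(s)\le-\mathbb E\varphi_x(s)\le\mathsf h(s)+u.$$
Monotonicity, together with regularity at $\ell=\lceil\log G\rceil$, gives the bounds on $\Delta$. Comparing the slopes of $\mathsf h$ on $[1/G,1]$ and on $[1,s]$ gives the bound on $V(s)$ for $s>1$. For $s\le1$ we have $V(s)\le u$.

For (7), draw $J$ conditionally independent copies of $Z$ given $(x,\mathcal T,A)$, and apply Lemma 2 given $(x,\mathcal T)$. We have $D(A|x,\mathcal T\|\mu)\le u+B$ and $D(Z|x,\mathcal T,A\|\gamma_A)\le u$. Using (5), the left side of (7) is at most $(u+B)/J+C(u+J)$. ∎

Now fix $s_0\in[1/G,2\eta^{-2}]$ and put $s_l=(1-\eta)^ls_0$. For a round $l\in\{1,\dots,L\}$, let $\tau$ consist of all messages before round $l$ and the message of node $i$ in round $l$. Define
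$$x'=x+\sqrt{s_l}Z,\qquad W=(x',\tau),\qquad V=V(s_0),\qquad\mathcal R=k\log(1/\eta)+u/\eta,$$
$$D_A=D(Z|W,A\|\gamma_A),\qquad\Gamma=D(Z|W\|\gamma)-D_A .$$

**Lemma 5.** Under every $u$-law for node $i$, the following hold.

(a) Let $E$ be a random subspace with $\dim E\le r$ and $I(Z;E|W,A)\le u$. Let $Z_1,\dots,Z_J$ be conditionally independent copies of $Z$ given $(W,A,E)$, and put $\bar S=J^{-1}\sum_ae^{-2\vartheta(Z_a,E)}$. Then
$$\tfrac m2\,\mathbb E\log(1/\bar S)\le(1+C\eta)g_{i,l}V+C\mathcal R .$$

(b) $\displaystyle \mathbb E\log\frac{\pi_{i,l}(x)}{\pi_{i,l}(x')}-u\le\Gamma\le(1+C\eta)g_{i,l}V+C\mathcal R$.

(c) $D(A|W\|\mu)\le B+C(V+\mathcal R)$ and $|D_A-D_0|\le C(V+\mathcal R)$.

*Proof.* We use induction on $l$, for all nodes and all $u$-laws simultaneously.

*Step 1: upper bounds.* For $j\ne i$, let $\bar\pi_j=\pi_{j,l-1}*\mathsf N_{s_{l-1}-s_l}$. Keeping $(x,A_{1:N})$ and drawing a fresh vector from $\gamma_{A_j}$ gives a $u$-law for node $j$ with the same $V$. Apply (b) for round $l-1$, then Lemma 3 given $(x,\mathcal T)$, and then (7). This yields
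$$\sum_{j\ne i}\mathbb E\log\frac{\pi_{j,l-1}(x)}{\bar\pi_j(x')}\le(1+C\eta)(\omega_{i,l}-1)V+C\mathcal R.$$
For $l=1$ the left side is zero. Lemma 3 also shows that the density $\tilde p=p_{s_0}*\mathsf N_{s_0-s_l}$ satisfies
$$\mathbb E\log\frac{p(x)}{\tilde p(x')}\le D_0+V+2u/\eta .$$

Let $\chi$ indicate that $x'+A=x+A$ produces the messages of node $i$ in $\tau$. Under $\mathbb P_i$, the variables $(x',\tau,A,Z)$ have density $p(x)\chi\prod_{j\ne i}\pi_{j,l-1}(x)$ with respect to Lebesgue measure, counting measure and $\mu\otimes\gamma_A$.

Compare the $u$-law with two probability densities for the same reference measure. The first is $\tilde p(x')\chi\prod_{j\ne i}\bar\pi_j(x')$. The second is $\tilde p(x')$ times the uniform law on $\tau$. The chain rule gives, respectively,
$$D_A\le D_0+(1+C\eta)\omega_{i,l}V+C\mathcal R,\tag{8}$$
$$D(A|W\|\mu)+D_A\le D_0+V+B+C\mathcal R.\tag{9}$$

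*Step 2: a lower bound.* Let $W'$ be any variable that determines $x'$ and a subspace $E'$ with $\dim E'\le J$. We claim that
$$D(Z|W'\|\gamma)\ge D_0+(n-6k)\,\mathbb E\vartheta(Z,E')-C\mathcal R.\tag{10}$$

Put $\lambda=n-2J-k$. Let $f(z)$ be the probability density proportional to $\mathsf N_{s_l}(x'-z)e^{\lambda\vartheta(x'-z,E')}$. By (4), the logarithm of its normalizer is at most $5k\log(1/\eta)$. Define
$$f_\ell(z)=p(z)\exp\big(\mathbb E_\zeta\log f(z+e^{-\ell/2}\zeta)-\varphi_z(e^{-\ell})\big).$$
Jensen's inequality gives $\int f_\ell\le\int p_{e^{-\ell}}\,f/p_{e^{-\ell}}=1$. Hence
$$D(Z|W'\|\gamma)=-h(x|W')-\mathbb E\log\mathsf N_{s_l}(x'-x)\ge\mathbb E\log\frac{\sum_{\ell\ge0}2^{-\ell-1}f_\ell(x)}{\mathsf N_{s_l}(x'-x)} .$$

Keep only the term with the least $\ell$ such that
$$e^{-\ell}\le\eta^5\min\{s_l,\ \operatorname{dist}(x'-x,E')^2/n\}.$$
Subharmonicity of $\log\|\cdot\|$, and Jensen's inequality for the squared distance, give
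$$\mathbb E_\zeta\log f(x+e^{-\ell/2}\zeta)\ge\log\mathsf N_{s_l}(x'-x)+\lambda\vartheta(Z,E')-Ck\log(1/\eta).$$
Regularity gives $\varphi_x(e^{-\ell})\le\varphi_x(1)+k\ell$, and the chosen index satisfies
$$\ell\le C\log(1/\eta)+2\vartheta(Z,E')+\log^+(n/\|Z\|^2).$$
Finally, $\mathbb E_\gamma\max(1,n/\|Z\|^2)^{n/4}\le e^{Cn}$. By (3), the last term therefore has mean at most $C(1+u/n)$. This proves (10).

*Step 3: proof of (a).* Let $\Lambda=\mathbb E\Theta(Z_{1:J})/J$. It is finite by (5) and (8). Lemma 2 given $W$ yields
$$\sum_aD(Z_a|W,Z_{<a}\|\gamma)\le D(A|W\|\mu)+J(D_A+u)+mJ\Lambda .$$
Use (10) on the left and (8), (9) on the right. The terms $JD_0$ cancel, leaving
$$(d-6k)\Lambda\le(1+C\eta)\omega_{i,l}V+C\mathcal R.$$
Since $m/d=\beta_i$, this gives
$$m\Lambda\le(1+C\eta)g_{i,l}V+C\mathcal R.\tag{11}$$

The Gram matrix of the $\hat Z_a$ has trace $J$, and its $J-r$ smallest eigenvalues sum to at most $J\bar S$. The arithmetic–geometric mean inequality, applied to these eigenvalues and to the remaining ones, gives
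$$2\Theta\ge(J-r)\log(1/\bar S)-r\log(eJ/r).$$
As $r/J\le2\eta^5$, part (a) follows from (11).

*Step 4: proof of (b) and (c).* Take $E=\{0\}$. Let $\mu_Z$ be the uniform law on subspaces containing $Z$, and put $D_1=D(A|W,Z\|\mu_Z)$. Expanding $D(A,Z|W\|\mu\otimes\gamma_A)$ in both orders gives
$$\Gamma=D(A|W\|\mu)-D_1.$$
The pair $(W,Z)$ is equivalent to $(x,\tau,Z)$, so
$$D_1\le D(A,Z|x,\tau\|\mu\otimes\gamma_A)\le u+\min\{B,\,-\mathbb E\log\pi_{i,l}(x)\}.$$
Given $W$, the subspace $A$ lies in a set of $\mu$-measure $\pi_{i,l}(x')$. Hence $D(A|W\|\mu)\ge-\mathbb E\log\pi_{i,l}(x')$. This proves the first inequality in (b).

Lemma 2, with $D(Z_{1:J}|W\|\gamma^J)\ge JD(Z|W\|\gamma)$, gives
$$J\Gamma\le D(A|W\|\mu)+mJ\Lambda\le\Gamma+u+B+mJ\Lambda .$$
Together with (11), this proves the second inequality in (b).

The first bound in (c) follows from $D(A|W\|\mu)=\Gamma+D_1$. The upper bound on $D_A$ is (8). The lower bound follows from (b) and from (10) with $E'=\{0\}$. ∎

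Applied directly at variance $1/G$, Lemma 5 has errors as large as its main term. The next lemma transfers the estimate down from a much larger variance, at which the main term dominates.

**Lemma 6.** Condition $x\sim p$ on a set of regular points that has probability $e^{-u}$. Then
$$I\big(x;\mathcal T\,\big|\,x+G^{-1/2}\zeta\big)\le\Delta+C\eta k+C\eta^{-4}u.$$

*Proof.* Put $s_{\rm f}=1/(G(1-\eta))$ and $s_{\rm c}=\eta^{-2}$. We use Lemma 5 with $l=L$, once at the fine scale $s_L=s_{\rm f}$ and once at the coarse scale $s_L=s_{\rm c}$. Let $\Gamma_i$ be the fine-scale value of $\Gamma$ for node $i$, with a fresh $Z\sim\gamma_{A_i}$.

Use $\prod_i(\pi_{i,L}*\mathsf N_{s_{\rm f}-1/G})(x+G^{-1/2}\zeta)$ as a reference law for $\mathcal T$. Lemma 3, Lemma 5(b) and (7) give
$$I\big(x;\mathcal T\,|\,x+G^{-1/2}\zeta\big)\le\sum_i\Gamma_i+C(\eta k+u/\eta).\tag{12}$$
If $u>\eta^3k$, Lemma 5(b) and (6) bound the right side by $C\eta^{-4}u$. This suffices, because $\Delta\ge-u$. From now on, assume that $u\le\eta^3k$, and fix $i$.

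*Step 1: two scales.* Given $(x,A_{1:N})$, draw independent $Z,Z'\sim\gamma_A$, and set
$$x'=x+\sqrt{s_{\rm f}}Z,\qquad x''=x'+\sqrt{s_{\rm c}-s_{\rm f}}\,Z'=x+\sqrt{s_{\rm c}}\,Z''.$$
The vector $Z''$ is isotropic in $A$. By Lemma 2 and (5), $D(Z,Z'\|\gamma^2)\le C$. Thus its length has relative entropy at most $C$ from that of a standard Gaussian vector, and $(x,A_{1:N},Z'')$ has a $(u+C)$-law.

By (6), $V+\mathcal R\le C\eta^{-2}k$ at both scales. Put
$$D'=D(Z'|x'',\tau,A\|\gamma_A)=h(x''|\tau,A)-h(x'|\tau,A).$$
The fine-scale $D_A$ equals $h(x'|\tau,A)-h(x|\tau,A)$. The coarse-scale $D_A$ is at least $h(x''|\tau,A)-h(x|\tau,A)$. Lemma 5(c) therefore gives
$$D'\le C\eta^{-2}k,\qquad D(A|x'',\tau\|\mu)\le B+C\eta^{-2}k.\tag{13}$$

*Step 2: angles at the fine scale.* Let $E$ have dimension at most $r$ and be conditionally independent of $Z$ given $(x',\tau,A)$. Suppose that the event $\{\vartheta(Z,E)\ge\xi\}$ has probability $e^{-v}$.

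Conditioning on this event gives a $(u+v)$-law under which $I(Z;E|x',\tau,A)\le v$ and $\bar S\le e^{-2\xi}$. Lemma 5(a) and (6) imply
$$\xi\le C\eta^5\log(1/\eta)+Cv/(\eta n).$$
Integrating this tail bound gives
$$\mathbb E\vartheta(Z,E)^2\le C\eta^9.\tag{14}$$

In particular, let $E$ be spanned by the top $r$ eigenvectors of $\Sigma=\mathbb E[\hat Z\hat Z^\top|x',\tau,A]$, and let $\varsigma$ be the sum of their eigenvalues. Then $\varsigma\le2\mathbb E[\vartheta(Z,E)|x',\tau,A]$ and $\operatorname{tr}\Sigma^2\le\varsigma^2+\varsigma/r$. Two conditionally independent copies of $Z$ therefore satisfy
$$\mathbb E\langle\hat Z_1,\hat Z_2\rangle^2=\mathbb E\operatorname{tr}\Sigma^2\le C\eta^9.\tag{15}$$

*Step 3: angles at the coarse scale.* Let $E\subset A$, with $\dim E\le r$, be generated from $(x'',\tau,A)$ and fresh randomness. Let $\Pi_E$ be its projector. Since $\log(1/\bar S)\ge1-\bar S$, Lemma 5(a) gives
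$$\tfrac m2\mathbb E\|\Pi_E\hat Z''\|^2\le(1+C\eta)g_{i,L}\,V\big(s_{\rm c}(1-\eta)^{-L}\big)+Ck\log(1/\eta).$$

Given $(x,A_{1:N},Z'')$, the component of $\hat Z$ orthogonal to $Z''$ is isotropic in $A\cap(Z'')^\perp$. Concentration of $\|Z\|$, $\|Z'\|$ and $\langle Z,Z'\rangle$ gives $\mathbb E|\langle\hat Z,\hat Z''\rangle^2-s_{\rm f}/s_{\rm c}|\le C/\sqrt n$. Thus
$$\mathbb E\|\Pi_E\hat Z\|^2\le\frac{s_{\rm f}}{s_{\rm c}}\mathbb E\|\Pi_E\hat Z''\|^2+\frac r{d-1}+\frac C{\sqrt n}.$$
Inserting (6), we obtain
$$\tfrac m2\mathbb E\|\Pi_E\hat Z\|^2\le\frac{g_{i,L}}{G-1}\Delta+C\eta k.\tag{16}$$

*Step 4: two levels of copies.* Let $K=\lceil\eta^{-3}\rceil$ and $q=\lfloor r/(K+1)\rfloor$. Given $(x'',\tau,A)$, generate $q$ independent groups as follows. First draw a copy of $Z'$, which determines a copy of $x'$. Then draw $K$ conditionally independent copies $Z_1,\dots,Z_K$ of $Z$ given $(x',\tau,A)$.

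The original $Z$ is conditionally independent of $x''$ given $(x',\tau,A)$. Each branch therefore has the original joint law.

Apply Lemma 2, given $(x'',\tau)$, to all $q(K+1)$ vectors. By the chain rule, its left side is at least $qK\,D(Z|x',\tau\|\gamma)$. Its term conditional on $A$ equals $qD'+qKD_A$, with $D_A$ at the fine scale. Using (13), we get
$$\Gamma_i\le\frac{D(A|x'',\tau\|\mu)}{qK}+\frac{D'}K+\frac{m\,\mathbb E\Theta}{qK}\le C\eta k+\frac{m\,\mathbb E\Theta}{qK}.\tag{17}$$

Consider one group, and let $E$ be the span of the earlier groups. Its contribution to $\Theta$ is
$$\vartheta_0+\vartheta_1+\dots+\vartheta_K=-\tfrac12\log\det(I+X-Y).$$
Here $\vartheta_0$ is the term of $Z'$, and $\vartheta_a$ is the term of $Z_a$. The matrix $I+X$ is the Gram matrix of the group's unit vectors, and $Y$ is the Gram matrix of their projections onto $E$.

By (5) and (13), $\mathbb E\vartheta_0\le C\eta^3$. By (14), $\mathbb E\vartheta_a^2\le C\eta^9$ for $a\ge1$. Also,
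$$\|Y\|_F\le\operatorname{tr}Y\le\sum_{a=0}^K\min(1,2\vartheta_a).$$
These bounds, together with (15) and $\mathbb E\langle\hat Z,\hat Z'\rangle^2=1/d$, give $\mathbb E\|X-Y\|_F^2\le C\eta^3$.

When $\|X-Y\|_F\le1/2$, the contribution is at most $\frac12\operatorname{tr}Y+\frac12\|X-Y\|_F^2$. The complementary event has probability at most $C\eta^3$. By Cauchy–Schwarz, it contributes at most $\mathbb E\vartheta_0+CK\eta^{9/2}\eta^{3/2}\le C\eta^3$ to the mean.

The mean contribution of the group is therefore at most $\frac K2\mathbb E\|\Pi_E\hat Z\|^2+C\eta^3$. Equations (16) and (17) now give
$$\Gamma_i\le\frac{g_{i,L}}{G-1}\Delta+C\eta k .$$
Since $\sum_ig_{i,L}=G-1$, the lemma follows from (12). ∎

### D. Proof of Theorem 2

Generate each $H_{i,t}$ from its kernel and an independent seed. Then condition on all seeds and all measurement noises. The filter becomes a deterministic protocol in which node $i$ uses only $x_t+\ker H_{i,t}$ and the broadcasts. It suffices to prove (2) for such protocols.

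For a density $p$, and $x\sim p$, put
$$\mathcal D_s(p)=h(p*\mathsf N_s)-h(p)=I(\zeta;x+\sqrt s\zeta)\ge0 .$$
At each sample we reveal, for the analysis only, an integer $\ell_t\ge0$ defined below. Let $\mathcal F_t$ be generated by the broadcasts and these integers up to sample $t$. Set
$$\sigma_0=1,\qquad\sigma_t^2=\frac{\rho^2}{G}e^{-\ell_t}\sigma_{t-1}^2,\qquad\Phi_t=\mathbb E\big[\mathcal D_{\sigma_t^2}(\text{law of }x_t\text{ given }\mathcal F_t)-k\log\sigma_t\big].$$

*Prediction.* Fix an atom of $\mathcal F_{t-1}$, and let $p$ be the conditional density of $x=x_t$. The atoms are countable and $x_t$ is a nondegenerate Gaussian vector. Hence $p$ is bounded and has finite second moment.

Adding independent noise cannot increase $\mathcal D_s$. Moreover, $\rho^2F^{-1}F^{-\top}\preceq I$. Therefore
$$\mathcal D_{\rho^2\sigma_{t-1}^2}(p)\le\mathcal D_{\sigma_{t-1}^2}(\text{law of }x_{t-1}\text{ given }\mathcal F_{t-1}).$$

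*Correction.* Choose units in which $\rho\sigma_{t-1}=1$. Let $\ell=\ell_t$ be the least maximizer of $\varphi_x(e^{-\ell})-k\ell$ over the integers $\ell\ge0$. It exists and has finite mean, because $\varphi_x\le\log\|p\|_\infty$. Its entropy satisfies $H(\ell)\le(1+\mathbb E\ell)\log2$.

For each value of $\ell$, the points that select this value are regular when lengths are measured in units of $e^{-\ell/2}$. Lemma 6 thus applies, with $u$ equal to minus the log-probability of that value.

Let $p'$ be the posterior given $(\ell,\mathcal T)$, and let $s=e^{-\ell}/G$. Revealing $\mathcal T$ increases the mean of $\mathcal D_s$ by exactly $I(x;\mathcal T|x+\sqrt s\zeta,\ell)$. It follows that
$$\begin{aligned}\mathbb E\mathcal D_s(p')&\le\mathbb E[\log p(x)-\varphi_x(s)]+H(\ell)+I(x;\mathcal T|x+\sqrt s\zeta,\ell)\\&\le\mathbb E[\log p(x)-\varphi_x(e^{-\ell})]+C\eta k+C\eta^{-4}H(\ell)\\&\le\mathcal D_1(p)-k\,\mathbb E\ell+C\eta k+C\eta^{-4}(1+\mathbb E\ell).\end{aligned}$$
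The second line is Lemma 6, and the third uses the maximality of $\ell$.

The term $-k\log\sigma_t$ increases by $\frac k2(\ell+\log(G/\rho^2))$. Since $\eta^{-4}\le\eta k$, the total coefficient of $\mathbb E\ell$ is negative for small $\eta$. Consequently,
$$\Phi_t\le\Phi_0+\frac{kt}2\Big(\log\frac G{\rho^2}+C\eta\Big),\qquad\Phi_0\le\frac n2\log(1+\|P_0^{-1}\|).\tag{18}$$

*From the potential to the error.* For every vector $v$,
$$\mathbb E\|\zeta-v\|^{-k}\le\mathbb E\|\zeta\|^{-k}\le(n/2)^{-k/2}.$$
Fix a point $\hat x$. Apply (3) to the joint law of $(\zeta,x+\sigma\zeta)$ and the product of its marginals, with the test function $\frac k2\log^+\frac{n\sigma^2}{2\|x-\hat x\|^2}$. Its exponential moment under the product law is at most 2. Hence, for any density $p$,
$$\mathcal D_{\sigma^2}(p)-k\log\sigma\ge-\frac k2\,\mathbb E\log\min\Big\{\frac{2\|x-\hat x\|^2}n,\sigma^2\Big\}-\log2 .$$
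Apply this given $\mathcal F_t$, with $\hat x=\hat x_t$ and $\sigma=\sigma_t$. Since $\sigma_t^2\le(\rho^2/G)^t$, inequality (18) gives (2). ∎

### E. Consequences

**Corollary 1.** Fix $N$, $L$, the $\alpha_i$, $\kappa$ and $\rho$. Let Assumptions 1 and 2 hold, and let $F$ be $\rho$ times an orthogonal matrix.

1. If $\rho^2<G_L$, then for all large $n$ there is a stable $(L,O(n))$-filter that broadcasts only quantized estimates.
2. If $\rho^2>G_L$, there is $c_0>0$ such that, for all large $n$, the mean-square error of every $(L,b)$-filter with $b\le c_0n^2$ grows exponentially in $t$.

*Proof.* The first part is Theorem 1. For the second, choose $\eta\le\eta_0$ with $C\eta<\log(\rho^2/G_L)$, and apply Jensen's inequality to (2). ∎

**Corollary 2.** For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the following holds for large $n$. Let $x\sim\mathcal N(0,I)$. Suppose that a one-pass algorithm with $c_\delta n^2$ bits of memory reads $S$ pairs $(a,a^\top x)$, with independent $a\sim\mathcal N(0,I)$. Suppose that its output, computed from its final memory state, satisfies $\|\hat x-x\|\le\varepsilon\sqrt n$ with probability at least $1-\delta$, where $0<\varepsilon<1$. Then
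$$S\ge(2-3\delta)\,n\log(1/\varepsilon)-C_\delta n .$$

*Proof.* Take $N=L=1$, $F=I$ and no noise. Treat each block of $\alpha n$ pairs as one sample, and the memory state at the end of the block as the message. Then $G=1/(1-\alpha)$. With $t=\lceil S/(\alpha n)\rceil$, inequality (2) gives
$$2(1-\delta)\log(1/\varepsilon)\le t\big(-\log(1-\alpha)+C\eta\big)+c.$$
Choose $\alpha$ small, and then choose $\eta$ small. ∎

In exact arithmetic, the randomized Kaczmarz method [18] contracts the mean-square error by the factor $1-1/n$ per pair. This matches the constant 2.

## V. Examples

For identical sensors, (1) becomes
$$G_L=1+N\beta\sum_{l=0}^{L-1}\big((N-1)\beta\big)^l .$$
There are three regimes.

| Regime | Example | Threshold | Sub-iterations needed |
|---|---|---|---|
| $N\alpha<1$ | $N=2$, $\alpha=1/4$ | $G_L=2-3^{-L}$ | No fixed $L$ suffices if $\rho^2\ge2$ |
| $N\alpha=1$ | $N=2$, $\alpha=1/2$ | $G_L=1+2L$ | About $\rho^2/2$ |
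| $N\alpha>1$ | $N=4$, $\alpha=1/2$ | $G_L=2\cdot3^L-1$ | About $\log_3(\rho^2/2)$ |

Take $\rho=5$ in the last example, so that $G_2=17<\rho^2<53=G_3$. For large $n$, three exchanges of estimates give a stable filter. Two exchanges of arbitrary $o(n^2)$-bit messages do not.

## VI. Conclusion

For fresh, uniformly oriented sensors and scaled orthogonal dynamics, exchanging estimates attains the high-dimensional stability threshold of all $(L,o(n^2))$-filters. Dual variables, low-rank covariance sketches and nonlinear codes of that size do not move the threshold.

The result has the following limits:

- Theorem 2 also covers sparser communication graphs, since broadcasting only helps. Theorem 1 uses all-to-all broadcasts.
- If each node may carry $b$ private bits between samples, these can be treated as one more broadcast. Theorem 2 then holds with $L+1$ in place of $L$. Nodes that store full private covariance matrices are outside the model.
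- The case $\rho^2=G_L$ is not settled here, and neither is the exact threshold when $F$ has unequal singular values.
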